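# The Critical Order of Derivative for Nearest Neighbor Classification of Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossi and Villa-Vialaneix (2011) proved that consistent rules stay consistent when sampled curves are compared through spline estimates of their $m$-th derivatives. Their limit depends neither on $m$ nor on the boundary conditions. We ask how many curves the nearest neighbor rule needs for each of these choices.

We consider two equiprobable Gaussian classes with Bayes risk $\Phi(-\delta)$ and a common covariance of Sobolev type $q$, such as an Ornstein–Uhlenbeck or half-integer Matérn covariance. We take the worst case over class means of effective frequency at most $J$. Grids are deterministic and quasi-uniform, and the smoothing parameter is deterministic and tends to zero.

With $n$ curves and $\log n\ll J\ll n$, the error of the best tuned rule tends to $1/2$ for every $m\neq q$. For $m=q$ it tends to $\Phi(-2\delta\sqrt\kappa/(1+\kappa))$, where $\kappa$ is a condition number that depends on the boundary conditions. Both ends of this range of $J$ are sharp. Thus exactly one order lowers the sample size needed to beat random guessing from exponential in $J$ to linear in $J$. It is the first order at which the curves have no derivative.

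## 1. Introduction

Spectra and other curves are often differentiated before they are classified. Rossi and Villa-Vialaneix (2011) gave this practice a theoretical basis. They replace each sampled curve by a smoothing spline, and compare splines through the $L^2$ norm of the $m$-th derivative, completed by $m$ boundary terms. For curves with $m$ derivatives, and under mild conditions, any consistent rule used with this distance reaches the Bayes risk when first the sample size and then the grid size tend to infinity.

Since this limit does not involve $m$, those authors describe derivatives as "asymptotically useless". In their Tecator experiment, however, the nearest neighbor error falls from 22.0% on raw spectra to 6.67% with $m=1$ and 1.93% with $m=2$. This suggests a question: how many curves does the rule need for each order, and does the answer depend on the boundary terms?

The choice of a distance is a recognized difficulty of functional data analysis (Ferraty and Vieu, 2006). For nearest neighbors, conditions for consistency are known (Cérou and Guyader, 2006; Baíllo et al., 2011), as are logarithmic upper bounds (Biau et al., 2010). The logarithmic lower bounds of Mas (2012) and Meister (2016) concern large classes on which every method is slow. Carroll et al. (2013) study the effect of smoothing on centroid and quadratic classifiers, and Galeano et al. (2015) use functional Mahalanobis distances for classification.

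The closest work is that of Gadat et al. (2020), on Brownian motion with an unknown drift. They obtain polynomial minimax rates. They also prove a logarithmic lower bound for nearest neighbors applied to $d$ white noise coefficients, with the particular choice $k=\lfloor n^{4/(4+d)}\rfloor$. None of these results compares orders of derivative or boundary conditions.

We make this comparison for two equiprobable Gaussian classes whose common covariance is of Sobolev type $q$ (Assumption 1 below). The Bayes risk is $\Phi(-\delta)$, with $\delta$ fixed for now, and the class means have effective frequency at most $J\to\infty$. The table gives the limit of the worst-case error. The tuning is optimized over the number of neighbors, over deterministic quasi-uniform grids, and over deterministic smoothing parameters tending to zero.

| | $J\ll\log n$ | $\log n\ll J\ll n$ | $J\gg n$ |
|---|---|---|---|
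| $m\ne q$, raw curves included | $\Phi(-\delta)$ | $1/2$ | $1/2$ |
| $m=q$ | $\Phi(-\delta)$ | $\Phi\big(-\frac{2\sqrt{\kappa}}{1+\kappa}\,\delta\big)$ | $1/2$ |

Here $\kappa$ compares the norm used by the rule, boundary terms included, with the reproducing kernel norm of the covariance. The failure for $m\neq q$ extends to every rule that is monotone in the distances.

Two earlier ideas are related to the case $m=q$. Kernel rules with large bandwidths can behave like linear rules (Ghosh and Chaudhuri, 2004), and the Kantorovich constant $2\sqrt\kappa/(1+\kappa)$ governs a linear rule with misspecified covariance (Bickel and Levina, 2004). Our main task is to prove that, in the middle range, no number of neighbors improves on this constant and no other order achieves a positive one.

Section 2 describes the model. Section 3 reduces the spline distance to a weighted Euclidean one, and Section 4 analyzes votes for such distances. The main results are in Section 5 and an example is in Section 6. All proofs are gathered in Section 8, after the conclusion.

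## 2. Setup and notations

### 2.1. Gaussian curves

Let $\mathcal H^r$ be the Sobolev space of integer order $r$ on $[0,1]$. Put $|u|_r=\|u^{(r)}\|_{L^2}$ and $\|u\|_{(r)}^2=\|u\|_{L^2}^2+|u|_r^2$. The learning set consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$X=Y\mu+W .$$
The label $Y$ is uniform on $\{-1,1\}$, and $W$ is a continuous centered Gaussian process independent of $Y$.

**Assumption 1.** For some integer $q\ge1$, the reproducing kernel Hilbert space of the covariance $\Gamma$ of $W$ is $\mathcal H^q$, with inner product
$$\langle u,v\rangle_W=\int_0^1\omega\,u^{(q)}v^{(q)}+\langle\mathcal Cu,v\rangle_{(q)} ,$$
where $\omega\in C^1[0,1]$ is positive and $\mathcal C$ is a compact operator on $\mathcal H^q$.

This covers the stationary Ornstein–Uhlenbeck process ($q=1$), the Matérn process of index $q-1/2$, and $(q-1)$-fold integrated Brownian motion with nondegenerate Gaussian initial conditions. The norms $\|\cdot\|_W$ and $\|\cdot\|_{(q)}$ are equivalent. Almost surely, $W$ belongs to $\mathcal H^{q-1}$ but not to $\mathcal H^q$.

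Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Bayes risk is $L^*(\mu)=\Phi(-\|\mu\|_W)$; see Berrendero et al. (2018). We write $L(\phi,\mu)$ for the error probability of a rule $\phi$, averaged over the learning set. The mean ranges over
$$\Theta_n=\{\mu\in\mathcal H^{q+s}:\ \|\mu\|_W=\delta,\ \ \|\mu\|_{(q+s)}\le J^s\delta\}.$$
The last condition is what we mean by effective frequency at most $J$.

**Assumption 2.** The integer $s\ge1$ is fixed, $J=J_n\to\infty$, and $\delta=\delta_n\in(0,\bar\delta]$ for a constant $\bar\delta$.

### 2.2. Spline distances and classifiers

The curves are observed on a grid $\tau=(t_l)_{l\le p}$. Put $\|x\|_\tau^2=p^{-1}\sum_lx(t_l)^2$. For a fixed order $m\ge1$, let $Tx$ be the smoothing spline, that is, the minimizer over $u\in\mathcal H^m$ of
$$\|x-u\|_\tau^2+\lambda|u|_m^2 .$$
For $\lambda=0$, it is the interpolant with the least $|u|_m$.

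The boundary conditions are given by a fixed continuous linear map $B:\mathcal H^m\to\mathbb R^m$ that is injective on polynomials of degree less than $m$. The norm and the distance are
$$\|u\|_{m,B}^2=|u|_m^2+|Bu|^2,\qquad d(x,x')=\|Tx-Tx'\|_{m,B}.$$
This norm is equivalent to $\|\cdot\|_{(m)}$. The distance $d$ is the Euclidean distance after the preprocessing $\mathbf Q_{\lambda,\tau}$ of Rossi and Villa-Vialaneix (2011). It involves sampled values only, so it is defined whatever the smoothness of the curves. The order $m=0$ stands for raw data: $Tx$ is the sampled vector and $d(x,x')=\|x-x'\|_\tau$.

**Assumption 3.** The grid $\tau=\tau_n$ and the parameter $\lambda=\lambda_n\geq0$ are deterministic, $p\to\infty$ and $\lambda\to0$. The largest gap that $\tau$ leaves in $[0,1]$ is at most a constant times the smallest distance between grid points.

For $m\geq1$, the resolution of the spline is $h=p^{-1}+\lambda^{1/(2m)}$.

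For odd $k\le n$, let $\phi_k$ be the $k$-nearest neighbor rule for $d$. More generally, consider a rule whose prediction is a function of the labels $Y_i$, the distances $d(X,X_i)$ and an independent randomization. We call it *monotone* if the prediction is nonincreasing in $d(X,X_i)$ when $Y_i=1$, and nondecreasing when $Y_i=-1$. Examples are $\phi_k$, nearest neighbor rules with nonincreasing weights, and kernel rules with a nonincreasing kernel and any fixed bandwidth.

Limits are taken as $n\to\infty$, and all statements hold along subsequences as well. We write $a\ll b$ for $a/b\to0$. The letters $c,C$ denote positive constants independent of $n$.

## 3. Smoothing splines and the covariance of the curves

### 3.1. Reduction to weighted coordinates

Equip $\mathcal H^q$ with $\langle\cdot,\cdot\rangle_W$, and let $A=T^*T$, so that $\langle Au,u\rangle_W=d(u,0)^2$. The kernel of $A$ consists of the functions vanishing on $\tau$. Its orthogonal complement is spanned by the $\Gamma(t_l,\cdot)$.

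Let $w_1\ge\dots\ge w_p>0$ be the nonzero eigenvalues of $A$, with orthonormal eigenfunctions $e_j$, and put $w_j=0$ for $j>p$. Every sampled curve is the restriction to $\tau$ of a unique combination $\sum_jx_je_j$. Since $\Gamma(t,t')=\sum_je_j(t)e_j(t')$ on the grid, the problem reads in these coordinates
$$X=Y\theta+\xi,\qquad \xi\sim N(0,I_p),\qquad d(x,x')^2=\sum_jw_j(x_j-x_j')^2, \tag{1}$$
with $\theta_j=\langle\mu,e_j\rangle_W$.

We will need a large subspace of admissible means. Let $J'=\lfloor c_1J\rfloor$, and let $V_n$ be spanned by $\cos(\pi jt)$, $0\le j<J'$. On $V_n$ we have $|u|_{q+s}\le(\pi J')^s|u|_q$. We fix $c_1>0$ so small that, for large $n$,
$$\|u\|_{(q+s)}\le\tfrac12J^s\|u\|_W\qquad(u\in V_n). \tag{2}$$
Interpolation between Sobolev norms also gives
$$\|\mu\|_{(q+1)}\le CJ\delta\qquad(\mu\in\Theta_n). \tag{3}$$

### 3.2. Properties of the weights

When $m=q$, define the bounded positive invertible operator $A_\infty$ by $\langle A_\infty u,v\rangle_W=\langle u,v\rangle_{q,B}$.

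**Lemma 1.** *Under Assumptions 1 and 3, the following statements hold.*

*(a) Let $u_n\to u$ weakly in $\mathcal H^q$, with $\limsup\langle Au_n,u_n\rangle_W\le b<\infty$. If $m\ge1$, then $u\in\mathcal H^m$ and $\|u\|_{m,B}^2\le b$. For every $m\geq0$, $b=0$ implies $u=0$.*

*(b) If $m\le q$, then $w_j\le Cj^{-2(q-m)}$. For every $m$, if $\lambda>0$, then*
$$w_j\le C\lambda^{-2}j^{-2(q+m)}\qquad\text{and}\qquad w_p\ge c\,p^{-2(q+m)}.$$

*(c) If $m=q$, $\|u_n\|_W=1$ and $h\|u_n\|_{(q+1)}\to0$, then $\|Au_n-A_\infty u_n\|_W\to0$.*

*(d) If $\|u_n\|_W=1$ and $\|u_n\|_{(q+1)}\ll p$, then the projection of $u_n$ on $\ker A$ tends to zero.*

## 4. Votes in a weighted distance

This section concerns model (1) with arbitrary weights and $|\theta|\le\delta\le\bar\delta$. We write $L$ for the error probability and $A\theta=(w_j\theta_j)_j$.

### 4.1. Balls act as filters

For $b\in[0,\infty)^p$, let $F_b$ be the distribution function of $D_b=\sum_jw_j(\xi_j-\sqrt{b_j})^2$. For $r>0$, define
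$$\rho(w)=\rho_{b,r}(w)=\mathbb E\big[e^{-(r-D_b)/(2w)}\,\big|\,D_b\le r\big],\qquad w>0 .$$
This is an increasing function with values in $(0,1)$. It measures how strongly the mass of a ball responds to a coordinate of weight $w$.

**Lemma 2.** *For all $b,r,w$ as above, $K\ge1$ and $\varepsilon\in(0,1)$:*

*(a) $\partial\log F_b(r)/\partial b_j=-\rho(w_j)/2$;*

*(b) $\rho(Kw)\le\rho(w)^{1/K}$ and $\rho(w)/\rho(Kw)\le\rho(w)+1/K$;*

*(c) $\sum_jb_j\rho(w_j)^2\le2\log(1/F_b(r))$;*

*(d) if $\rho(w)\le1-\varepsilon$, then*
$$2\log\frac1{2F_b(r)}\le\sum_j\Big[b_j+\log\Big(1+\frac{2w_j}{\varepsilon w}\Big)\Big].$$

A sample of size $n$ only explores balls of mass about $1/n$ or more. By (c), such a ball, centered at a typical point, responds fully to at most $O(\log n)$ coordinates. By (b), it responds very unequally to the other coordinates when their weights are very different.

### 4.2. Separated weights

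The next result shows that a small part of the signal, placed on heavily weighted coordinates, can hide all the rest.

**Proposition 1.** *Let $p\ge J'\gg\log n$. Fix $\varepsilon>0$ and $K,N\ge2$. Let $w=w(n)>0$ satisfy $w=O(w_{J'})$, and put*
$$I_{\rm lo}=\{j\le p:w_j\le w\},\qquad I_{\rm hi}=\{j:w_j\ge Kw\}.$$
*Suppose that*
$$\sum_{j\notin I_{\rm lo}}\theta_j^2\le\varepsilon^2\delta^2,\qquad\sum_{j\in I_{\rm hi}}\min(1,K\theta_j^2/\delta^2)\ge N .$$
*Then, for $n$ large enough, every monotone rule satisfies*
$$|1-2L|\le C\delta\,(\varepsilon+K^{-1/2}+N^{-1/16}),$$
*where $C$ depends only on $\bar\delta$.*

### 4.3. Bounded weights

When the weights are bounded and many of them are of order one, no number of neighbors does better than the linear score $\langle x,A\theta\rangle$.

**Proposition 2.** *Suppose that $w_1\le\bar w$ for a constant $\bar w$, that $\sum_jw_j^2\gg\log n$, and that $|A\theta|\ge c\delta$. Put $\nu=\langle A\theta,\theta\rangle/|A\theta|$. For every sequence of odd $k\le n$, the rule $\phi_k$ satisfies*
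$$L\ge\Phi(-\nu)-o(\delta).$$
*If moreover $k\le n/2$ and $\sum_jw_j^2\ll k\delta^2$, then $L=\Phi(-\nu)+o(\delta)$.*

## 5. The critical order

### 5.1. Main results

**Theorem 1.** *Under Assumptions 1–3, let $m\ne q$ and $J\gg\log n$. There are $\mu_n\in\Theta_n$ such that*
$$\inf_{\phi\ \mathrm{monotone}}L(\phi,\mu_n)\ge\tfrac12-o(\delta).$$

For the order $m=q$, define
$$\kappa_B=\frac{\sup_{u\neq0}\|u\|_{q,B}^2/\|u\|_W^2}{\inf_{u\ne0}\|u\|_{q,B}^2/\|u\|_W^2},\qquad\gamma_B=\frac{2\sqrt{\kappa_B}}{1+\kappa_B}\in(0,1].$$

**Theorem 2.** *Under Assumptions 1–3, let $m=q$ and $J\gg\log n$.*

*(a) There are $\mu_n\in\Theta_n$ such that $\min_kL(\phi_k,\mu_n)\ge\Phi(-\gamma_B\delta)-o(\delta)$.*

*(b) If $J\ll1/h\ll k\delta^2$ and $k\le n/2$, then*
$$\sup_{\mu\in\Theta_n}L(\phi_k,\mu)=\Phi(-\gamma_B\delta)+o(\delta).$$

The conditions of (b) can be met as soon as $J\ll n\delta^2$. One can even take $k\to\infty$ and $k/n\to0$, the classical conditions for universal consistency in fixed dimension. The grid may be arbitrarily fine, since $\lambda$ then sets the resolution $h$.

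The next result shows that both ends of the range $\log n\ll J\ll n\delta^2$ are sharp. Part (b) is a variant of known minimax bounds (Gadat et al., 2020).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $J\ll\log n$ and $\delta\ge n^{-1/5}$. For every $m$ and $B$, there are $(\tau,\lambda)$ satisfying Assumption 3 and a sequence $k$ such that*
$$\sup_{\mu\in\Theta_n}L(\phi_k,\mu)=\Phi(-\delta)+o(\delta).$$

*(b) Let $J\gg n\delta^2$. Every classifier $\phi$, even one that observes whole curves, satisfies $\sup_{\mu\in\Theta_n}L(\phi,\mu)\ge\frac12-o(\delta)$.*

For fixed $\delta$, these theorems give the table of the introduction; the value $1/2$ is attained in the limit by the largest $k$. Letting $\delta$ tend to zero gives a statement about a fixed Sobolev ball.

**Corollary 1.** *Let $s\geq1$ be an integer and let Assumptions 1 and 3 hold. Unless $m=q$ and $\kappa_B=1$,*
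$$\liminf_{n\to\infty}\ (\log n)^s\sup_{\|\mu\|_{(q+s)}\le1}\ \min_k\,\big[L(\phi_k,\mu)-L^*(\mu)\big]>0 .$$

### 5.2. Discussion

Fix $\delta$ and ask for a worst-case error bounded away from $1/2$. With $m=q$, any sample size $n\gg J$ suffices, and no classifier succeeds with $n\ll J$. With any other order, $n\ge e^{cJ}$ is necessary. The smoothness hypothesis $X\in\mathcal H^m$ of Rossi and Villa-Vialaneix (2011) holds here exactly when $m<q$. All the orders it allows are therefore on the exponential side.

The boundary conditions affect the leading term of the error. We have $\gamma_B=1$ exactly when $\Gamma$ is a multiple of the reproducing kernel of $\|\cdot\|_{q,B}$. This is the situation of the classical correspondence between splines and Gaussian processes (Kimeldorf and Wahba, 1970). At the other extreme, multiplying $B$ by a very large or very small constant makes $\gamma_B$ arbitrarily small.

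The lower bounds are worst-case statements, and a particular mean may be better served by another order. The unfavorable mean is the same for all $k$, so choosing $k$ on an independent validation set does not help. That mean may depend on $(\tau,\lambda)$. We make no claim about grids or smoothing parameters selected from the data.

## 6. Application

Let $\Gamma(t,t')=e^{-|t-t'|}$. Then $q=1$ and
$$2\|u\|_W^2=|u|_1^2+\|u\|_{L^2}^2+u(0)^2+u(1)^2 .$$

Take first the usual condition $Bu=u(0)$. The ratio $2\|u\|_W^2/\|u\|_{1,B}^2$ has infimum $1$, approached by rapidly oscillating functions. It is at most $9/2$, because $u(t)^2\le(1+t)\|u\|_{1,B}^2$, and it equals $25/6$ at $u(t)=1+t$. Hence $25/6\le\kappa_B\le9/2$.

Take next $Bu=(u(0)+u(1))/\sqrt2$. Then
$$2\|u\|_W^2=\|u\|_{1,B}^2+\tfrac12(u(1)-u(0))^2+\|u\|_{L^2}^2 .$$
We have $|u(1)-u(0)|\le|u|_1$ and $|u(t)|\le|Bu|/\sqrt2+|u|_1/2$. The last two terms therefore add up to at most $\|u\|_{1,B}^2$, and $\kappa_B\le2$.

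For $\delta=2.5$ the Bayes risk is 0.62%. When $\log n\ll J\ll n$, Theorems 1 and 2 give the following limits for the best tuned rule.

| Input | Worst-case error |
|---|---|
| Raw curves | 50% |
| First derivative, $Bu=u(0)$ | between 2.4% and 2.7% |
| First derivative, $Bu=(u(0)+u(1))/\sqrt2$ | below 1% |
| Any higher derivative, any $B$ | 50% |

## 7. Conclusion

For Gaussian curves of Sobolev type, the order of derivative decides whether nearest neighbors need linearly or exponentially many curves to beat random guessing in the worst case. The favorable order is set by the roughness of the covariance, and at that order the boundary conditions set the limiting error. Unequal covariances, measurement noise and data-driven smoothing remain to be studied.

## 8. Proofs

### 8.1. Lemma 1

We use the standard sampling inequality for quasi-uniform grids (see Ragozin, 1983): for $r\ge1$ and large $p$,
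$$\|e\|_{L^2}\le C\big(\|e\|_\tau+p^{-r}|e|_r\big),\qquad e\in\mathcal H^r. \tag{4}$$
It is obtained by comparing $e$ with its Lagrange interpolants on blocks of $r$ consecutive grid points.

For $m\ge1$ and $u\in\mathcal H^m$, comparing the spline criterion at $Tu$ and at $u$, and then using (4), gives
$$|Tu|_m\le|u|_m,\qquad\|Tu-u\|_\tau\le\sqrt\lambda\,|u|_m,\qquad\|Tu-u\|_{L^2}\le Ch^m|u|_m . \tag{5}$$
In particular, $T$ is uniformly bounded on $\mathcal H^m$. The normal equations also give $\|Tx\|_\tau\le\|x\|_\tau$.

*(a)* Weak convergence in $\mathcal H^q$ implies uniform convergence. Moreover, a continuous function $v$ with $\|v\|_\tau\to0$ is zero. This settles the case $m=0$.

For $m\ge1$ and any polynomial $P$,
$$\|Tu_n-u\|_\tau\le\|u_n-P\|_\infty+\sqrt\lambda\,|P|_m+\|P-u\|_\infty ,$$
so $\|Tu_n-u\|_\tau\to0$. A subsequence of $Tu_n$ converges weakly in $\mathcal H^m$, hence uniformly, to some $v$ with $\|v\|_{m,B}^2\le b$. Necessarily $v=u$.

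*(b)* Let $E_r:\mathcal H^r\to(\mathbb R^p,\|\cdot\|_\tau)$ be the sampling operator, with singular values $\sigma_j(E_r)$.

Split $[0,1]$ into $l\le p$ equal intervals. Each contains at most $Cp/l$ grid points. If the derivatives of $u$ of orders $0,\dots,r-1$ vanish at the left endpoints, Taylor's formula gives $\|u\|_\tau\le Cl^{-r}|u|_r$. These are $rl$ linear conditions, so $\sigma_j(E_r)\le Cj^{-r}$.

Conversely, every $x\in\mathbb R^p$ is interpolated by a sum of disjoint bumps of width $c/p$, whose norm in $\mathcal H^r$ is at most $Cp^r\|x\|_\tau$. Hence $\sigma_p(E_r)\ge cp^{-r}$. This proves (b) for $m=0$.

For $1\le m\le q$, the first bound follows from the boundedness of $T$ on $\mathcal H^m$, since the embedding $\mathcal H^q\subset\mathcal H^m$ has singular values $O(j^{-(q-m)})$.

For $m\geq1$ and $\lambda>0$, the normal equations read $T=G^{-1}E_m^*E_q$, where $G$ represents the form $\|u\|_\tau^2+\lambda|u|_m^2$ on $\mathcal H^m$. By (4), $c\lambda\le G\le C$. Therefore
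$$\sigma_{2j-1}(T)\le C\lambda^{-1}\sigma_j(E_m)\sigma_j(E_q),\qquad\sigma_p(T)\ge c\,\sigma_p(E_m)\sigma_p(E_q).$$
Since $w_j=\sigma_j(T)^2$, the other two bounds follow.

*(c) and (d).* We first prove an auxiliary statement. Let $u_n$ and $g_n$ be bounded in $\mathcal H^q$. Let $\eta\to0$ satisfy $\|g_n\|_{L^2}\le C\eta^q$ and $\eta\|u_n\|_{(q+1)}\to0$. Then
$$g_n\to0\ \text{weakly in }\mathcal H^q,\qquad\int\psi\,u_n^{(q)}g_n^{(q)}\to0\quad\text{for each }\psi\in C^1[0,1]. \tag{6}$$
The weak convergence is clear. For the integral, interpolation gives $\|g_n^{(q-1)}\|_{L^2}\le C\eta$. Integrate by parts once, and bound the boundary terms with $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{(1)}$. The integral is then at most
$$C\eta\|u_n\|_{(q+1)}+C\big(\eta\|u_n\|_{(q+1)}\big)^{1/2}$$
in absolute value, which proves (6).

For (c), let $v_n$ be any unit vectors. By (5), statement (6) applies to $g_n=Tv_n-v_n$ with $\eta=h$. Weak convergence gives $Bg_n\to0$, and so $\langle u_n,Tv_n-v_n\rangle_{q,B}\to0$. By (5) again,
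$$|Tu_n-u_n|_q^2\le2\int u_n^{(q)}(u_n-Tu_n)^{(q)},$$
so the choice $v_n=u_n$ yields $\|Tu_n-u_n\|_{q,B}\to0$. For arbitrary unit $v_n$ we conclude that
$$\langle(A-A_\infty)u_n,v_n\rangle_W=\langle Tu_n-u_n,Tv_n\rangle_{q,B}+\langle u_n,Tv_n-v_n\rangle_{q,B}\to0 .$$

For (d), let $g_n$ be unit vectors of $\ker A$. By (4), statement (6) applies with $\eta=1/p$. Since $\mathcal C$ is compact, $\langle u_n,g_n\rangle_W\to0$. ∎

### 8.2. Lemma 2

Write $F=F_b$ and $D=D_b$, and let $\mathcal E$ be an independent standard exponential variable. Then
$$1-\rho(w)=\mathbb EF(r-2w\mathcal E)/F(r). \tag{7}$$
The set $\{(\xi,r):D\le r\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $F$ is log-concave.

*(a)* The Laplace transform of $D$ is
$$\mathbb Ee^{-tD}=\prod_j(1+2tw_j)^{-1/2}\exp\Big\{-\frac{b_j}2\Big(1-\frac1{1+2tw_j}\Big)\Big\}. \tag{8}$$
Increasing $b_j$ by $\eta$ thus adds to $D$ a Poisson number, with mean $\eta/2$, of independent copies of $2w_j\mathcal E$. So
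$$\partial F(r)/\partial b_j=\tfrac12\big[\mathbb EF(r-2w_j\mathcal E)-F(r)\big],$$
and (7) gives (a).

*(b)* The first inequality is Jensen's. For the second, log-concavity shows that $S(t)=F(r-t)/F(r)$ satisfies $S(t+t')\le S(t)S(t')$ for $t,t'\ge0$. Now $K\mathcal E$ has the law of a sum of $Z$ independent copies of $\mathcal E$, where $Z$ is geometric on $\{1,2,\dots\}$ with mean $K$. By (7),
$$1-\rho(Kw)\le\mathbb E(1-\rho(w))^Z=\frac{1-\rho(w)}{1+(K-1)\rho(w)} .$$
Hence $\rho(w)/\rho(Kw)\le[1+(K-1)\rho(w)]/K$.

*(c)* Put $y_j=\sqrt{b_j}$ and $z=\mathbb E[\xi\mid D\le r]$. Differentiating the Gaussian mass of the ball with respect to its center gives $\nabla_y\log F(r)=-z$. By (a), $z_j=\rho(w_j)y_j$. Finally, Jensen's inequality gives
$$e^{|z|^2}\le\mathbb E[e^{\langle z,\xi\rangle}\mid D\le r]\le e^{|z|^2/2}/F(r).$$

*(d)* Put $t=F'(r)/F(r)$. By log-concavity, $F(r')\le F(r)e^{t(r'-r)}$ for all $r'$. Then (7) gives $\varepsilon\le1/(1+2tw)$, so $t\le t_0:=1/(2\varepsilon w)$. It follows that
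$$\mathbb Ee^{-2t_0D}=\int_0^\infty2t_0e^{-2t_0r'}F(r')\,dr'\le2F(r).$$
By (8), the left side is at least $\prod_j(1+4t_0w_j)^{-1/2}e^{-b_j/2}$. ∎

### 8.3. Common notation for the votes

In model (1), let $\Psi(x)\in[-1,1]$ be the expected prediction of a rule at the point $x$. Then
$$1-2L=\tfrac12\mathbb E[\Psi(\xi+\theta)-\Psi(\xi-\theta)]=e^{-|\theta|^2/2}\,\mathbb E[\Psi(\xi)\sinh\langle\xi,\theta\rangle]. \tag{9}$$
The factor multiplying $\Psi(\xi)$ has second moment $\sinh|\theta|^2\le C\delta^2$. From now on, the point $x$ is drawn from $N(0,I_p)$. By (9), changing $\Psi(x)$ by a bounded $o_P(1)$ term changes $L$ by $o(\delta)$.

For $-1\le v\le1$, put
$$a_j=x_j\theta_j,\qquad b_j(v)=x_j^2+\theta_j^2-2va_j,\qquad F_v=F_{b(v)} .$$
Given $x$ and the labels, the squared distances $d(x,X_i)^2$ are independent, with distribution functions $F_{Y_i}$. By Lemma 2(a),
$$\partial_v\log F_v(r)=\sum_j\rho_{b(v),r}(w_j)\,a_j . \tag{10}$$

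For an interval $I$ of indices, let $M_I=\max_l|\sum_{j\in I,\,j\le l}a_j|$, and let $M=M_{\{1,\dots,p\}}$. Kolmogorov's inequality gives $\mathbb P(M_I>t\delta)\le t^{-2}$. For a nonincreasing sequence with $0\le\pi_j\le\bar\pi$, summation by parts gives
$$\Big|\sum_{j\in I}\pi_ja_j\Big|\le\bar\pi M_I . \tag{11}$$
For a nondecreasing sequence, the bound is $2\bar\pi M_I$.

For $\phi_k$ with $k<n$, we condition on the $(k+1)$-th smallest squared distance $R$, as in Chaudhuri and Dasgupta (2014). The variable $U=(F_1+F_{-1})(R)/2$ is the $(k+1)$-th order statistic of $n$ uniform variables, and it is independent of $x$. Given $(x,R)$, the vote is a sum of $k$ independent signs with mean
$$\beta=\frac{F_1(R)-F_{-1}(R)}{2U}.$$

Thus $\Psi(x)=\mathbb E[\psi_k(\beta)\mid x]$, where $\psi_k(\beta)$ is the expected sign of such a sum. The derivative of $\psi_k$ is proportional to $(1-\beta^2)^{(k-1)/2}$. Extend $\psi_k$ by $\pm1$ outside $[-1,1]$. It is odd, and it is nondecreasing and concave on $[0,\infty)$. Therefore
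$$|\psi_k((1+\eta)\beta)-\psi_k(\beta)|\le|\eta|\qquad(|\eta|\le1). \tag{12}$$
Chebyshev's inequality also gives
$$|\psi_k(\beta)-\operatorname{sign}\beta|\le2/(k\beta^2). \tag{13}$$

### 8.4. Proposition 1

We need a weighted antichain bound, in the spirit of Erdős (1945) and Aizenman et al. (2009).

**Lemma 3.** *Let $I$ be finite, $\alpha_j\ge0$ and $V=\sum_{j\in I}\min(1,\alpha_j^2)>0$. Suppose that $\mathcal A\subset\{-1,1\}^I$ contains no pair $z\le z'$ (coordinatewise) with $\sum_{j:z_j\ne z_j'}\alpha_j\ge1$. Then the uniform measure of $\mathcal A$ is at most $4V^{-1/8}$.*

*Proof.* Replacing $\alpha_j$ by $\min(1,\alpha_j)$ preserves the hypothesis, so assume $\alpha_j\le1$. We may also assume $V\ge256$. Put $c_j=\alpha_j/\sqrt V$ and $l=\lfloor V^{1/4}/2\rfloor\ge2$.

Let $P_v$ be the product measure with $P_v(z_j=1)=(1+vc_j)/2$. Using one uniform variable per coordinate, construct a nondecreasing chain $z^0\le\dots\le z^l$ with $z^i\sim P_{i/(2l)}$.

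The total weight of the coordinates that change at a given step has mean $\sqrt V/(4l)\ge l$, and its variance is at most its mean. By Chebyshev's inequality, this weight is below $1$ with probability at most $4/l$. Every visit of the chain to $\mathcal A$, except the last, is followed by such a step. The expected number of visits is therefore at most $5$.

Hence $P_v(\mathcal A)\le5/(l+1)\le10V^{-1/4}$ for some $v\le1/2$. By the Cauchy–Schwarz inequality and $\sum_jc_j^2=1$,
$$P_0(\mathcal A)^2\le P_v(\mathcal A)\prod_j(1-v^2c_j^2)^{-1}\le\tfrac43P_v(\mathcal A).\qquad∎$$

We now prove the proposition. Orient the coordinates so that $\theta_j\ge0$. Let $\check x$ be obtained from $x$ by reversing all the coordinates in $I_{\rm lo}$. We show that the rule rarely distinguishes $x$ from $\check x$.

*Step 1: a coupling.* Let $U_1,\dots,U_n$ be independent uniform variables. At every point $x$, represent the $i$-th squared distance as $F_{Y_i}^{-1}(U_i)$. This defines predictions $\phi(x)$ simultaneously for all $x$, without changing $\Psi$.

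Put $\alpha_j=\sqrt K|a_j|/\delta$. Let $\Omega$ be the event on which
$$\min_iU_i\ge n^{-2},\qquad\sum_{j\le J'}x_j^2\ge\tfrac34J',\qquad M_{I_{\rm lo}}\le\tfrac12\delta\sqrt K,\qquad\sum_{j\in I_{\rm hi}}\min(1,\alpha_j^2)\ge\tfrac N4 .$$
We have $\min(1,\alpha_j^2)\ge\min(1,x_j^2)\min(1,K\theta_j^2/\delta^2)$ and $\mathbb E\min(1,x_j^2)>1/2$. Chebyshev's and Kolmogorov's inequalities then give
$$\mathbb P(\Omega^c)\le4/K+4/N+o(1).$$
The event $\Omega$ is invariant under the group generated by $x\mapsto\check x$ and by the sign changes of single coordinates in $I_{\rm hi}$.

*Step 2: the filter separates the two sets of coordinates.* Work on $\Omega$. Consider any $(b,r)$ such that $F_b(r)\ge n^{-3}$ and $b_j\ge(|x_j|-\theta_j)^2$ for all $j$. Since $b_j\ge x_j^2/2-\theta_j^2$, we have $\sum_{j\le J'}b_j\ge J'/4$ for large $n$. Lemma 2(c) gives
$$\rho(w_{J'})^2\le24\log n/J'\to0 .$$
As $w=O(w_{J'})$, the first inequality of Lemma 2(b) gives $\rho(w)\to0$, uniformly in $(b,r)$. The second then gives, for large $n$,
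$$\rho(w)\le(2/K)\,\rho(Kw). \tag{14}$$

*Step 3: monotonicity.* Let $x,x'$ lie in the same orbit of the group, with sign vectors $z\le z'$ on $I_{\rm hi}$ such that $\sum_{j:z_j\ne z'_j}\alpha_j\ge1$. They may or may not agree on $I_{\rm lo}$. Primes will denote quantities attached to $x'$. By (11) and (14), every filter considered in Step 2 satisfies
$$\sum_j\rho(w_j)(a_j'-a_j)\ge2\rho(Kw)\frac{\delta}{\sqrt K}-2\rho(w)M_{I_{\rm lo}}\ge0 .$$

Move $b$ along the segment from $b(1)$ to $b'(1)$. By Lemma 2(a), $F_b(r)$ is nondecreasing as long as it is at least $n^{-3}$. If it starts at a level of at least $n^{-2}$, it therefore never goes below that level. So all distances to class $1$ are at most as large at $x'$ as at $x$.

The segment from $b'(-1)$ to $b(-1)$ has the same direction. Hence all distances to class $-1$ are at least as large at $x'$ as at $x$. Since the rule is monotone, $\phi(x')\ge\phi(x)$.

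*Step 4: conclusion.* Condition on the orbit, the labels, the $U_i$ and the randomization of the rule. The sign vector $z$ is then uniform. Let $\mathcal A$ be the set of $z$ for which $\phi(x)\ne\phi(\check x)$.

Suppose that $\mathcal A$ contained a pair $z\le z'$ as in Step 3. We could then choose the orientations on $I_{\rm lo}$ so that $\phi(x)=1$ and $\phi(x')=-1$, a contradiction. So Lemma 3 applies on $\Omega$, and for large $n$
$$\mathbb E(\Psi(x)-\Psi(\check x))^2\le4\,\mathbb P(\phi(x)\ne\phi(\check x))\le C(K^{-1}+N^{-1/8}).$$

Let $\theta_{\rm lo}$ be the restriction of $\theta$ to $I_{\rm lo}$. The total variation distance between $N(\theta,I_p)$ and $N(\theta_{\rm lo},I_p)$ is at most $\varepsilon\delta$. We may thus replace $\theta$ by $\theta_{\rm lo}$ in (9), keeping $\Psi$ unchanged, at a cost $O(\varepsilon\delta)$. By symmetry,
$$1-2L=\tfrac12e^{-|\theta_{\rm lo}|^2/2}\,\mathbb E\big[(\Psi(x)-\Psi(\check x))\sinh\langle x,\theta_{\rm lo}\rangle\big]+O(\varepsilon\delta).$$
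The Cauchy–Schwarz inequality concludes the proof. ∎

### 8.5. Proposition 2

If $k=n$, then $L=1/2$. Assume therefore that $k<n$. Put $\sigma^2=6\sum_jw_j^2$, and choose $\eta\to0$ with $\eta^2\sigma^2\gg\log n$. We work on the event, of probability tending to one, on which
$$\Big|\sum_jw_j^2(x_j^2-1)\Big|\le\sigma^{3/2},\qquad M\le\eta^{-1/2},\qquad n^{-2}\le U\le1-n^{-2}.$$
The terms $o(1)$ below are uniform on this event and in $v\in[-1,1]$.

*Step 1: the density of the distances.* We use the saddlepoint method (Daniels, 1954). By (8), the density $f_v$ of $F_v$ has cumulant generating function
$$\Lambda_v(t)=\sum_j\Big[-\tfrac12\log(1-2tw_j)+\frac{tw_jb_j(v)}{1-2tw_j}\Big].$$
On our event, $\sum_jw_j^2b_j(v)=(1+o(1))\sum_jw_j^2$. Hence, uniformly for complex $|t|\le2\eta$,
$$\Lambda_v''(t)=\sum_j\Big[\frac{2w_j^2}{(1-2tw_j)^2}+\frac{4w_j^2b_j(v)}{(1-2tw_j)^3}\Big]=(1+o(1))\sigma^2. \tag{15}$$
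For real $|t|\le\eta$, inequality (11) gives
$$|\Lambda_v(t)-\Lambda_0(t)|\le C\eta M=o(1),\qquad|\Lambda_v'(t)-\Lambda_0'(t)|\le CM=o(\sigma).$$

The tilted density $e^{tr-\Lambda_v(t)}f_v(r)$ is again that of a weighted sum of noncentral chi-squares, with weights $w_j/(1-2tw_j)\ge w_j/2$. For large $n$, its characteristic function at $z$ has modulus at most
$$\prod_j(1+w_j^2z^2)^{-1/4}\le(1+\bar w^2z^2)^{-\sigma^2/(24\bar w^2)}\le(1+\sigma^2z^2/24)^{-1}.$$
Put $r_t=\Lambda_0'(t)$. By (15), the tilted law, centered at $r_t$ and divided by $\sigma$, tends to $N(0,1)$. Fourier inversion and dominated convergence give uniform convergence of the densities.

Define $\zeta_t$, with the sign of $t$, by $\zeta_t^2/2=tr_t-\Lambda_0(t)$. Undoing the tilt, we obtain, uniformly in $|t|\le\eta$ and $y\ge0$,
$$f_v(r_t-y)=\frac{\varphi(\zeta_t)}\sigma\,e^{ty}\big(e^{-y^2/(2\sigma^2)}+o(1)\big)=\frac{\varphi(\zeta_t)}\sigma\big(1+o(1)\,e^{y/(4\bar w)}\big). \tag{16}$$

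*Step 2: the factor $\varphi(\zeta_t)$ is asymptotically a function of $U$.* By (15), $\zeta_t=(1+o(1))t\sigma$. Since $\zeta_t\,d\zeta_t=t\,dr_t$, we have $dr_t=(1+o(1))\sigma\,d\zeta_t$.

By Chernoff's bound, $F_{\pm1}$ put mass $o(n^{-2})$ outside $[r_{-\eta},r_\eta]$. So does $\Phi$ outside $[\zeta_{-\eta},\zeta_\eta]$. Thus $R=r_t$ for some $|t|\le\eta$. Integrating (16) with $y=0$ gives
$$U=(1+o(1))\Phi(\zeta_t),\qquad1-U=(1+o(1))(1-\Phi(\zeta_t)).$$
The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. So $\mathcal I(u)/u$ decreases and $\mathcal I(u)/(1-u)$ increases. It follows that $\varphi(\zeta_t)=(1+o(1))\mathcal I(U)$.

*Step 3: the vote.* Put $g(y)=\sum_ja_je^{-y/(2w_j)}$. By (10) and the definition of $\rho$,
$$F_1(R)-F_{-1}(R)=\int_{-1}^1\!\int_0^\infty f_v(R-y)\,g(y)\,dy\,dv .$$
We have $\int_0^\infty g=2\langle x,A\theta\rangle$ and $\mathbb E|g(y)|\le\delta e^{-y/(2\bar w)}$. Hence (16) yields
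$$\beta=\frac{2\mathcal I(U)}{\sigma U}\big(\langle x,A\theta\rangle+o_P(\delta)\big)=\frac{2\mathcal I(U)}{\sigma U}\langle x,A\theta\rangle\,(1+o_P(1)).$$
The second equality uses $|A\theta|\ge c\delta$.

By (12) and (9), dropping the factor $1+o_P(1)$ changes $L$ by $o(\delta)$. As $U$ is independent of $x$, what remains is a randomized rule that sees only $\langle X,A\theta\rangle/|A\theta|$. Given $Y$, this variable is $N(Y\nu,1)$. The error of that rule is therefore at least $\Phi(-\nu)$.

If $k\le n/2$, then $U\le3/4$ with probability tending to one, so $\mathcal I(U)/U\ge c$. If also $\sigma^2\ll k\delta^2$, then $k\beta^2\to\infty$ in probability. By (13), $\Psi(x)=\operatorname{sign}\langle x,A\theta\rangle+o_P(1)$, and $L=\Phi(-\nu)+o(\delta)$. ∎

### 8.6. Theorem 1

We prove the conclusion in two cases:

- **(A)** $w_{J'}\to0$, with $m$ arbitrary;
- **(B)** $m>q$ and $\liminf w_{J'}>0$.

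If $m<q$, case (A) holds by Lemma 1(b). If $m>q$, every subsequence has a further subsequence in case (A) or (B). These two cases are therefore enough.

If $p<J'$, some unit $g\in V_n$ vanishes on the grid, and $\mu=\delta g$ gives $L=1/2$. We thus assume $p\ge J'$.

Fix $\varepsilon\le1/4$, an integer $N\ge64$ and $K=N/\varepsilon^2$. Given a level $w$, let $P_{\rm hi}$ be the spectral projection of $A$ on $[Kw,\infty)$. We construct three objects for large $n$:

1. a level $w>0$ with $w=O(w_{J'})$;
2. a unit vector $g\in V_n$ whose spectral projection on $(w,\infty)$ has norm at most $\varepsilon$;
3. an $N$-dimensional space $\mathcal F$ of polynomials, independent of $n$, on which $\|P_{\rm hi}f\|_W\ge\frac12\|f\|_W$.

*Case (A).* Take $w=w_{J'}$, and take $g$ orthogonal to $e_1,\dots,e_{J'-1}$. Let $\mathcal F$ be the polynomials of degree less than $N$. For a unit $f\in\mathcal F$, the vectors $u_n=f-P_{\rm hi}f$ satisfy $\langle Au_n,u_n\rangle_W\le Kw\to0$. By Lemma 1(a), they tend weakly to zero, so $\|u_n\|_W^2=\langle f,u_n\rangle_W\to0$. The convergence is uniform in $f$ because $\mathcal F$ has finite dimension.

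*Case (B).* Let $g$ be the constant function of unit norm. Then $Tg=g$. Take $w=\|g\|_{m,B}^2/\varepsilon^2$. Property 1 is clear, and property 2 is Markov's inequality for the spectral measure of $g$.

Since $m>q$, the set $\mathcal K=\{u\in\mathcal H^m:\|u\|_{m,B}^2\le Kw\}$ is relatively compact in $\mathcal H^q$. Choose $\mathcal F$ orthogonal to a finite $1/4$-net of $\mathcal K$.

Let $f_n\in\mathcal F$ be unit vectors, and put $u_n=f_n-P_{\rm hi}f_n$. Any subsequence has a further one along which $f_n\to f$ and $u_n\to u$ weakly. By Lemma 1(a), $u\in\mathcal K$. Hence
$$\|u_n\|_W^2=\langle f_n,u_n\rangle_W\to\langle f,u\rangle_W\le1/4,$$
which gives property 3.

*The unfavorable mean.* The space $P_{\rm hi}\mathcal F$ is an $N$-dimensional subspace of $\mathbb R^{I_{\rm hi}}$. An extreme point of its intersection with the cube $[-1,1]^{I_{\rm hi}}$ has at least $N$ coordinates of modulus one. After rescaling, we obtain a unit $f\in\mathcal F$ whose coordinates $f_j=\langle f,e_j\rangle_W$ satisfy
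$$\max_{j\in I_{\rm hi}}f_j^2\le\frac1N,\qquad\sum_{j\in I_{\rm hi}}f_j^2\ge\frac14 .$$
Consider the two means
$$\mu^\pm=\delta\,\frac{g\pm\varepsilon f}{\|g\pm\varepsilon f\|_W}.$$
They belong to $\Theta_n$ for large $n$, by (2) and because $\mathcal F$ is fixed. Both satisfy $\sum_{j\notin I_{\rm lo}}\theta_j^2\le(3\varepsilon\delta)^2$.

For each $j\in I_{\rm hi}$, one of the two signs gives $|\theta_j|\ge\varepsilon\delta|f_j|/2$, and hence $\min(1,K\theta_j^2/\delta^2)\ge Nf_j^2/4$. Summing over $j$ and over both signs, we see that one of the two means satisfies
$$\sum_{j\in I_{\rm hi}}\min(1,K\theta_j^2/\delta^2)\ge N/32 .$$
Proposition 1 now gives
$$\limsup_n\ \inf_{\mu\in\Theta_n}\ \sup_{\phi\ \rm monotone}\frac{1-2L(\phi,\mu)}\delta\le C(\varepsilon+N^{-1/16}),$$
where $C$ depends only on $\bar\delta$. Let $\varepsilon\to0$ and $N\to\infty$. ∎

### 8.7. Theorem 2

Let $\ell_0\le\ell_1$ be the extreme points of the spectrum of $A_\infty$, so that $\kappa_B=\ell_1/\ell_0$. The Kantorovich inequality and its sharpness read
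$$\inf_{\|u\|_W=1}\frac{\langle A_\infty u,u\rangle_W}{\|A_\infty u\|_W}=\gamma_B . \tag{17}$$
Indeed, $(A_\infty-\ell_0)(\ell_1-A_\infty)\ge0$ gives, for unit $u$,
$$(\ell_0+\ell_1)\langle A_\infty u,u\rangle_W\ge\|A_\infty u\|_W^2+\ell_0\ell_1\ge2\sqrt{\ell_0\ell_1}\,\|A_\infty u\|_W .$$
Equality is approached by multiples of $\sqrt{\ell_1}u_0+\sqrt{\ell_0}u_1$, where $u_0,u_1$ are orthonormal approximate eigenvectors for $\ell_0,\ell_1$.

By Lemma 1(b), $w_1$ is bounded. Also, $\langle A\theta,\theta\rangle=\langle A\mu,\mu\rangle_W$ and $|A\theta|=\|A\mu\|_W$.

*(a)* Along a subsequence where $w_{J'}\to0$, case (A) of Section 8.6 gives the stronger bound $\frac12-o(\delta)$. We may therefore assume that $w_{J'}\ge c$. Then $\sum_jw_j^2\ge c^2J'\gg\log n$.

Polynomials are dense in $\mathcal H^q$. So there is a unit polynomial $u$ for which the ratio in (17) is at most $\gamma_B+\varepsilon$. The mean $\mu=\delta u$ belongs to $\Theta_n$ for large $n$. By Lemma 1(c), $|A\theta|\ge c\delta$ and $\nu\le(\gamma_B+\varepsilon+o(1))\delta$. Apply Proposition 2 to the best sequence $k$, and let $\varepsilon\to0$.

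*(b)* Let $\mu_n\in\Theta_n$ be arbitrary. By (3) and $Jh\to0$, Lemma 1(c) applies to $\mu_n/\delta$. Together with (17), it gives $|A\theta|\ge c\delta$ and $\nu\ge(\gamma_B-o(1))\delta$.

Lemma 1(c) applies also to every sequence of unit vectors of $V_n$. The min–max principle gives $w_{J'}\ge\ell_0-o(1)$, so $\sum_jw_j^2\gg\log n$. On the other hand, Lemma 1(b) gives
$$\sum_jw_j^2\le C\sum_{j\le p}\min\{1,(\lambda j^{2q})^{-4}\}\le C/h\ll k\delta^2 .$$
By Proposition 2, $L(\phi_k,\mu_n)\le\Phi(-\gamma_B\delta)+o(\delta)$. Part (a) gives the matching lower bound for the supremum. ∎

### 8.8. Theorem 3

*(a)* Take a uniform grid with $J\ll p\ll\log n$. Let $\lambda\to0$ so slowly that $p\log(1/\lambda)\ll\log n$, and take an odd $k\sim\sqrt n$. By (3) and Lemma 1(d), $|\theta|=(1+o(1))\delta$ for every sequence $\mu_n\in\Theta_n$.

Lemma 1(b) gives $w_j/w_p\le C\lambda^{-2}(p/j)^{2(q+m)}$. Moreover, $\sum_{j\le p}\log(p/j)\le p$ and $\sum_jb_j(v)\le2|x|^2+2\delta^2$. So, for each fixed $\varepsilon$,
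$$\sup_v\sum_j\Big[b_j(v)+\log\Big(1+\frac{2w_j}{\varepsilon w_p}\Big)\Big]=o_P(\log n).$$
By (10) and (11), $\sup_vF_v(R)\le2Ue^{2M}=O_P(n^{-1/2})$. Lemma 2(d) then shows that $\inf_v\rho_{b(v),R}(w_p)\to1$ in probability.

Integrating (10), and applying (11) to the nondecreasing sequence $1-\rho(w_j)$, we obtain
$$\operatorname{artanh}\beta=\frac12\log\frac{F_1(R)}{F_{-1}(R)}=\langle x,\theta\rangle+o_P(\delta).$$
Since $k\delta^2\to\infty$, inequality (13) gives $\Psi(x)=\operatorname{sign}\langle x,\theta\rangle+o_P(1)$. Hence $L=\Phi(-\delta)+o(\delta)$.

*(b)* Let $(u_j)$ be an orthonormal basis of $V_n$. Draw $\mu=\delta J'^{-1/2}\sum_jz_ju_j$ with independent uniform signs $z_j$. This mean lies in $\Theta_n$ by (2). By the Cameron–Martin formula, it suffices to observe the $J'$ Gaussian coordinates of each curve along the $u_j$. They have the form $Y\theta+\xi$, with $\theta=\delta z/\sqrt{J'}$.

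Let $\theta,\theta'$ be conditionally independent draws from the posterior given the learning set, with signs $z,z'$. We have
$$e^{-\delta^2}\,\mathbb E_\xi[\sinh\langle\xi,\theta\rangle\sinh\langle\xi,\theta'\rangle]=\sinh\langle\theta,\theta'\rangle .$$
Apply (9) conditionally on the learning set, then the Cauchy–Schwarz inequality. The prior average of $1-2L$ is at most $(\mathbb E\sinh\langle\theta,\theta'\rangle)^{1/2}$.

The products $z_jz_j'$ are independent and identically distributed. With $\eta=n\delta^2/J'\to0$, their mean is
$$\mathbb E\tanh^2(\eta+\sqrt\eta\,\xi_1)\le\eta+\eta^2 .$$
Since $J'\to\infty$, it follows that $\mathbb E|\langle\theta,\theta'\rangle|=o(\delta^2)$. The prior average of $1-2L$ is therefore $o(\delta)$. ∎

### 8.9. Corollary 1

Let $\epsilon_n$ be the supremum in the statement. Suppose that $(\log n)^s\epsilon_n\to0$ along a subsequence. Along it, choose $\delta$ with $\epsilon_n\ll\delta\ll(\log n)^{-s}$, and put $J=\delta^{-1/s}$. Then $J\gg\log n$, and $\Theta_n$ lies in the unit ball of $\mathcal H^{q+s}$.

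Let $\gamma=0$ if $m\ne q$, and $\gamma=\gamma_B<1$ otherwise. Theorems 1 and 2(a) give
$$\epsilon_n\ge\Phi(-\gamma\delta)-\Phi(-\delta)-o(\delta)=\Big(\frac{1-\gamma}{\sqrt{2\pi}}-o(1)\Big)\delta ,$$
which contradicts $\epsilon_n\ll\delta$. ∎
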